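# BEYOND AUDIT COST: COMPLEXITY BARRIERS FOR CERTIFYING STRONGLY CONVEX WASSERSTEIN EVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual certificates can guarantee that a neural evolution follows a Wasserstein gradient flow. We ask whether such guarantees can be efficient in high dimension. We prove three barriers for the Fokker–Planck equation with an isotropic Gaussian source and a potential whose Hessian is everywhere within any fixed $\eta>0$ of the identity.

First, if exponentially secure local pseudorandom generators exist, there are such flows for which every regular evolution with a small constant defect per coordinate has a velocity of circuit size $2^{\Omega(d)}$. The variance and horizon are independent of $d$, and the potential is a sum of a quadratic and $O(d)$ sparse softplus terms. Second, without any complexity assumption, a scheme that queries the potential needs exponentially long certificates or exponentially many queries to confirm that the flow is near a specified Gaussian. Third, for auditors that read a circuit for the potential, checking accuracy with a fixed polynomial slack is complete for statistical zero knowledge. The last two results use polynomially large initial mean and variance and a logarithmic horizon.

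All three come from one construction, in which a nearly quadratic gradient flow evaluates a prescribed function on a random seed and then erases the seed.

## 1 INTRODUCTION

The Fokker–Planck equation

$$\partial_t\rho_t=\Delta\rho_t+\operatorname{div}(\rho_t\nabla V)\tag{1}$$

is the Wasserstein gradient flow of $\mathcal F(\rho)=\mathrm{Ent}(\rho)+\int V\,\mathrm d\rho$ (Jordan et al., 1998). Neural JKO and probability-flow methods follow it by deterministic transport. Anonymous (2027) shows how to certify the result: an audited residual along the transport interpolation bounds the error in physical time. The generic audit there is exponential in the dimension, and no bound is given on the size of an acceptable network.

For strongly convex $V$ one might expect both costs to be removable. The flow contracts, and Langevin simulation samples every $\rho_t$ in polynomial time. Our question is this: *does an evolution that is easy to simulate also have a small certified representation, or at least a short proof that a proposed law is accurate?*

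We give negative answers for potentials arbitrarily close to quadratic.

- **Size.** Under a cryptographic assumption, every evolution with a small physical-time defect has exponential size, however it was trained or audited. All conditioning, time and per-coordinate accuracy parameters are constants (Corollary 4).
- **Arbitrary certificates.** For a source with polynomially large mean and variance, no scheme with query access to $V$ is efficient, even when the proposed law is Gaussian. This bound is unconditional (Theorem 5).
- **Exact complexity.** If the auditor reads a circuit for $\nabla V$, checking accuracy with polynomial parameters and a fixed polynomial slack is SZK-complete (Theorem 6).

**Related work.** Defect-based solvers and error bounds for (1) appear in Shen et al. (2022) and Boffi & Vanden-Eijnden (2023). Xu et al. (2023) build normalizing flows from JKO steps, and Seo et al. (2026) give a finite-grid certificate for a neural step. Miranda et al. (2023) emulate Langevin sampling by networks that receive fresh noise.

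The closest hardness results concern diffusion models. They cover posterior sampling (Gupta et al., 2024), score learning (Song, 2024), denoising (Montanari & Vu, 2025), and shallow score networks (Dogariu & Bruna, 2026). There the dynamics is linear and the difficulty is placed in the data. Here the initial law is Gaussian, the equilibrium is well conditioned, and the convex dynamics creates the difficulty. It is known that (1) need not preserve log-concavity (Kolesnikov, 2001).

Several ingredients are borrowed. Cryptographic functions of sign bits are used to build hard continuous laws by Chen et al. (2022) and Gupta et al. (2024). The witness-guessing argument for permutations follows Aaronson (2012). The entropy estimate in Appendix D adapts Polyanskiy & Wu (2016), and the complete problem for SZK is due to Sahai & Vadhan (2003). Our contributions are the erasure construction, a score test that tolerates constant error per coordinate, and the resulting barriers.

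## 2 SETTING: NEARLY QUADRATIC ENERGY, GAUSSIAN SOURCE

Fix $\eta\in(0,1/2]$ and let

$$\mathcal V_\eta=\{V\in C^2(\mathbb R^d):\ (1-\eta)I\preceq\nabla^2V\preceq(1+\eta)I\}.$$

The solution $\rho_t$ of (1) is the law of $\mathrm dY_t=-\nabla V(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$. The source $\rho_0$ is always Gaussian with covariance $\sigma^2I$. Write $\mathcal I(\mu)=\int|\nabla\log\mu|^2\,\mathrm d\mu$.

A *regular evolution* is a $W_2$-absolutely continuous curve $\mu_t$ with $\mu_0=\rho_0$ and a velocity $v_t$ such that

$$\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0,\qquad \int\big(\|v_t\|^2_{L^2(\mu_t)}+\mathcal I(\mu_t)\big)\,\mathrm dt<\infty.$$

Its *defect* is

$$e_t=v_t+\nabla\log\mu_t+\nabla V.\tag{2}$$

The exact flow has zero defect. The physical-time certificate of Anonymous (2027) is an upper bound on $\|e_t\|_{L^2(\mu_t)}$.

A Boolean circuit *computes* a field $v$ under $\mu$ if, from finitely many binary digits of $y$, it returns a vector within $c_0\sqrt d$ of $v(y)$ with $\mu$-probability at least $1-c_0$. The absolute constant $c_0>0$ is fixed in Appendix D. A circuit lower bound applies to any network architecture that can be evaluated in time polynomial in its description.

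A function $f:\{\pm1\}^n\to\mathbb R^m$ has *locality* $D$ if each output depends on at most $D$ inputs and each input affects at most $D$ outputs. Every $f$ has locality $\max(n,m)$. Throughout, $\omega$ is uniform on $\{\pm1\}^n$ and $G$ is an independent standard Gaussian vector in $\mathbb R^m$.

## 3 A CONVEX FLOW THAT COMPUTES AND THEN FORGETS

Let $d=n+2m$ and write $y=(c,x,z)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^m$. These blocks hold clocks, the seed, and the output.

**Theorem 1 (Evaluation with erasure).** *There are $\lambda\in(1,2)$ and $C_\eta$, depending only on $\eta$, with the following property. For each integer $P\ge C_\eta$ there are $\sigma,M\le P^{C_\eta}$ and $t_*\le C_\eta\log P$, depending only on $\eta$ and $P$. Put*

$$\rho_0=N\big((M\mathbf 1,0,0),\sigma^2I_d\big).$$

*For every $f:\{\pm1\}^n\to[-P,P]^m$ of locality $D\le P$, there is $V_f\in\mathcal V_\eta$ with $\nabla V_f(0)=0$ whose flow satisfies, for $t\in[t_*,t_*+1]$,*

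$$W_2(\rho_t,\nu_t)\le\frac{\sqrt d}{P},\qquad \nu_t=N(0,\lambda^{-1}I_{m+n})\otimes\mathrm{Law}\big(e^{t_*-t}f(\omega)+G\big).\tag{3}$$

*Evaluating $V_f$ or $\nabla V_f$ takes one evaluation of $f$ and polynomial-time arithmetic.*

*Proof mechanism.* At first $z$ contracts slightly faster than $x$, so it becomes much smaller than $x$. The clocks then switch on a weak coupling that writes $f(\operatorname{sign}x)$ into $z$. Afterwards $x$ contracts slightly faster than $z$, and the seed disappears into thermal noise while the output is still visible. See Appendix B. □

For local $f$, the potential can be taken in the convex ridge class used by Anonymous (2027).

**Proposition 2 (Sparse softplus realization).** *Let $f$ take values in $\{\pm\frac12\}^m$ and have locality $D$, and let $P$ be large enough in terms of $\eta$ and $D$. Then (3) holds, with $2\sqrt d/P$ on the right, for a potential*

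$$\widetilde V_f(y)=\frac\alpha2|y|^2+b_0\cdot y+\sum_{i=1}^{N}\gamma_i\log\big(1+e^{w_i\cdot y+\beta_i}\big),\qquad\alpha>0,\quad\gamma_i\ge0.\tag{4}$$

*It belongs to $\mathcal V_\eta$ and satisfies $|\nabla\widetilde V_f(0)|\le\sqrt d$. Each $w_i$ has at most $D+2$ nonzero entries. The ratio $N/d$ and the bit lengths of the rational coefficients are bounded in terms of $\eta,D,P$.*

The equilibrium of (4) is a weighted logistic-regression posterior with a Gaussian prior. The proof is in Appendix C.

## 4 THE SIZE OF A CERTIFIED EVOLUTION

The next reduction is unconditional. It turns the velocity of an evolution with small defect into a test that recognizes outputs of $g$.

**Theorem 3 (A small defect yields a distinguisher).** *There are absolute constants $c_1,C_1>0$ such that the following holds for all large $n$. Let $m=2000n$, let $g:\{\pm1\}^n\to\{\pm1\}^m$, and let $0<\delta\le c_1$. Let $V$ be given by Theorem 1 or Proposition 2 with $f=g/2$ and $P\ge1/\delta$. Suppose a regular evolution satisfies*

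$$\int_0^{t_*+1}\|e_t\|^2_{L^2(\mu_t)}\,\mathrm dt\le\delta^2d.\tag{5}$$

*Then there is a time $t\in[t_*,t_*+1]$ at which any size-$S$ circuit computing $v_t$ under $\mu_t$ gives a randomized test with*

$$\Pr[\text{accept }g(\omega)]\ge c_1e^{-C_1\delta d},\qquad\Pr[\text{accept a uniform string}]\le e^{-c_1d}.\tag{6}$$

*The size of the test is polynomial in $S$, $d$ and the cost of evaluating $\nabla V$.*

*The same conclusion holds for exact JKO iterates $\mu_{k+1}=(T_k)_\#\mu_k$ started at $\rho_0$ with step $h\le P^{-C_\eta'}$, where $C_\eta'$ depends only on $\eta$. In that case the field is $(T_k-\mathrm{Id})/h$ under $\mu_k$, for some $k$ with $kh\le t_*+1$.*

*Proof mechanism.* Energy dissipation gives a time at which $\mu_t$ is close to $\nu_t$ and has Fisher information $O(d)$. At that time (2) converts velocity into score. Since $g$ has few outputs, the output underlying a sample is almost locally constant in $y$. Integration by parts then forces a correlation between that output and the score. For a uniform string, the same correlation is exponentially unlikely. See Appendix D. □

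**Assumption E.** There are constants $k,\alpha_0>0$ and functions $g_n:\{\pm1\}^n\to\{\pm1\}^{2000n}$, each output depending on at most $k$ inputs, such that for large $n$ no circuit of size $2^{\alpha_0n}$ distinguishes $g_n(\omega)$ from uniform with advantage $2^{-\alpha_0n}$.

This is the existence of exponentially secure local generators with linear stretch, studied by Applebaum (2017).

**Corollary 4 (Curse of dimensionality).** *Fix $\eta$, and let $d=4001n$ be large.*

*(a) Under Assumption E there are positive constants $\sigma,M,t_*,\delta,h_0$, independent of $d$, and potentials in $\mathcal V_\eta$ of the form (4) with $O(d)$ sparse terms, with the following property. Every regular evolution satisfying (5) has, at some time, a velocity that requires circuits of size $2^{\Omega(d)}$. For every $h\le h_0$, the same bound holds for the field $(T_k-\mathrm{Id})/h$ of some exact JKO step with $kh\le t_*+1$.*

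*(b) Suppose only that one-way functions secure against polynomial-size circuits exist. Then there are polynomial-time computable potentials in $\mathcal V_\eta$, with $\sigma,M\le d^{O(1)}$ and $t_*=O(\log d)$, for which (5) with $\delta=1/d$ forces a velocity of superpolynomial circuit size.*

### 4.1 Consequence for certificate-driven JKO

Run Algorithm 1 of Anonymous (2027) from $\rho_0$ to the horizon $t_*+1$ with target error $\varepsilon$. In the notation of that paper, an accepted step has

$$\|e_t\|_{L^2(\mu_t)}\le R+C,\qquad a_hR+b_hC\le\frac{\varepsilon h}{t_*+1},\qquad a_h\ge b_h\ge\frac{\min(h,1)^2}{2eh}.$$

Hence $\|e_t\|_{L^2(\mu_t)}\le6\varepsilon(t_*+1)$. In Corollary 4(a), condition (5) therefore holds whenever $\varepsilon\le\varepsilon_0\sqrt d$, for a constant $\varepsilon_0>0$.

The velocity within a step is obtained from that step's network by one strongly convex minimization. For the softplus architecture with rational weights, this takes time polynomial in the description length. Under Assumption E, every successful run with that architecture thus contains a single step whose description has $2^{\Omega(d)}$ bits. Better training, more steps and a faster audit cannot change this.

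## 5 AN UNCONDITIONAL OBSTRUCTION FOR ARBITRARY CERTIFICATES

We now allow certificates that have nothing to do with residuals. Fix a source, a time $t$ and a proposed law $\mu$. A *certification scheme* is a randomized verifier that receives a certificate of $L$ bits and makes at most $Q$ adaptive queries to $V\in\mathcal V_\eta$. A query reveals $V$ on an entire unit ball. Neither the verifier nor the producer of the certificate has a computational limit, and the producer knows all of $V$.

The scheme has *tolerances* $(\varepsilon_1,\varepsilon_2)$ if both conditions below hold.

- If $W_2(\rho_t,\mu)\le\varepsilon_1$, some certificate is accepted with probability at least $2/3$.
- If $W_2(\rho_t,\mu)\ge\varepsilon_2$, every certificate is accepted with probability at most $1/3$.

**Theorem 5 (No efficient black-box certificate).** *Fix $\eta$ and an integer $k\ge1$. For every large $d$ there are an isotropic Gaussian source with mean and variance $d^{O(1)}$, a time $t=O(\log d)$, and a centered diagonal Gaussian $\mu$, such that every scheme with tolerances $(d^{-k},d^k)$ satisfies*

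$$(L+1)\,Q\ge2^{d/20}.$$

*Proof mechanism.* Use Theorem 1 to write Gaussian quantiles indexed by a hidden function. If the function is a permutation, the flow is nearly Gaussian at time $t_*$. If its range is small, the flow is far from that Gaussian. A short certificate cannot rule out collisions that the verifier never sees. See Appendix E. □

The finite-jet obstruction of Anonymous (2027) hides a large perturbation of the candidate in a region of tiny mass, and it disappears once global bounds are supplied. In Theorem 5 the candidate is known exactly, and the verifier has a global Hessian bound on $V$.

## 6 AUDITORS THAT READ THE POTENTIAL

An instance of FLOW ACCURACY consists of:

- an integer $N$ in unary, and a dimension $d_0\le d\le N$, where $d_0$ is a large absolute constant;
- rational $\sigma,t,H\in[1,N]$, and a rational source mean of norm at most $N$;
- a circuit evaluating $\nabla V$ within $2^{-N}$ on the grid of mesh $2^{-N}$ in $[-2^N,2^N]^d$, where $V\in\mathcal V_\eta$ and $|\nabla V(0)|\le N$;
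- a circuit that maps uniform bits to a sample of a law $\mu$ supported in the ball of radius $H$.

The task is to accept if $W_2(\rho_t,\mu)\le Hd^{-10}$ and to reject if $W_2(\rho_t,\mu)\ge H/d$. All complexity classes below are classes of promise problems.

**Theorem 6 (Exact complexity).** *For each fixed $\eta$, FLOW ACCURACY is complete for statistical zero knowledge, SZK. Consequently:*

1. *A randomized polynomial-time auditor exists if and only if $\mathrm{SZK}=\mathrm{BPP}$.*
2. *Polynomial-length certificates with a randomized polynomial-time verifier exist if and only if $\mathrm{SZK}\subseteq\mathrm{MA}$.*
3. *Accuracy can always be proved to a polynomial-time verifier by a two-message interactive protocol.*

*Proof mechanism.* Theorem 1 reduces closeness of two samplable laws to flow accuracy. Conversely, Langevin simulation and Gaussian smoothing reduce flow accuracy to closeness in total variation. See Appendix F. □

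Item 2 is an equivalence and should not be read as a lower bound. Plausible derandomization hypotheses give $\mathrm{AM}=\mathrm{NP}$ (Miltersen & Vinodchandran, 2005), and then short certificates exist. By Theorem 5, their verifier must use the code of $V$ for more than evaluation.

## 7 SCOPE AND CONCLUSION

These are worst-case results. The initial variance in Corollary 4(a) is a large constant, and the size bounds rest on the stated cryptographic assumptions. Theorems 5 and 6 use polynomially large initial mean and variance. We prove no lower bound for a source close to equilibrium.

Sampling remains easy on every instance, since Euler–Maruyama gives a polynomial-size generator that is accurate in $W_2$. The hard tasks are to represent the evolution by a velocity field with small defect, and to check an arbitrary proposed law. Efficient certification of Wasserstein evolution therefore needs hypotheses beyond convexity and conditioning of the energy, or a different kind of guarantee such as the interactive one in Theorem 6.

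## REFERENCES

S. Aaronson. Impossibility of succinct quantum proofs for collision-freeness. *Quantum Information and Computation*, 12, 2012.

W. Aiello and J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *Journal of Computer and System Sciences*, 42, 1991.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

Anonymous. Beyond training loss: Full-space certificates for neural JKO and Wasserstein evolution. Submission to ICLR, 2027.

B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. In *FOCS*, 2017.

N. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker–Planck equation. *Machine Learning: Science and Technology*, 4, 2023.

S. Chen, J. Li, Y. Li, and R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. In *ICLR*, 2022.

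E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. In *ICML*, 2024.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29, 1998.

A. Kolesnikov. On diffusion semigroups preserving the log-concavity. *Journal of Functional Analysis*, 186, 2001.

P. Miltersen and N. Vinodchandran. Derandomizing Arthur–Merlin games using hitting sets. *Computational Complexity*, 14, 2005.

C. Miranda, J. Schütte, D. Sommer, and M. Eigel. Approximating Langevin Monte Carlo with ResNet-like neural network architectures. arXiv:2311.03242, 2023.

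A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

T. Okamoto. On relationships between statistical zero-knowledge proofs. *Journal of Computer and System Sciences*, 60, 2000.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62, 2016.

A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *Journal of the ACM*, 50, 2003.

G. Seo, C. Kim, H. Son, and H. J. Hwang. A neural JKO scheme for Hellinger–Kantorovich gradient flows via Monge-growth pairs. arXiv:2610.07602, 2026.

Z. Shen, Z. Wang, S. Kale, A. Ribeiro, A. Karbasi, and H. Hassani. Self-consistency of the Fokker–Planck equation. In *COLT*, 2022.

M. J. Song. Cryptographic hardness of score estimation. In *NeurIPS*, 2024.

C. Xu, X. Cheng, and Y. Xie. Normalizing flow neural networks by JKO scheme. In *NeurIPS*, 2023.

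## SUPPLEMENTARY THEORY: READING MAP

| Section | Content |
|---|---|
| A | Stability and classical inputs |
| B | Theorem 1 |
| C | Proposition 2 |
| D | Theorem 3 and Corollary 4 |
| E | Theorem 5 |
| F | Theorem 6 |

## A STABILITY AND CLASSICAL INPUTS

For a random vector in $\mathbb R^d$, put $\|Y\|_*=(\mathbb E|Y|^2/d)^{1/2}$.

**Lemma A.1 (Synchronous stability).** *Let $\nabla^2V\succeq\alpha I$. Suppose $Y$ is the Langevin diffusion and $\mathrm d\bar Y_t=(-\nabla V(\bar Y_t)+r_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$ uses the same Brownian motion. Then*

$$\|Y_t-\bar Y_t\|_*\le e^{-\alpha(t-s)}\|Y_s-\bar Y_s\|_*+\int_s^te^{-\alpha(t-u)}\|r_u\|_*\,\mathrm du.$$

*Proof.* The noise cancels, and convexity gives $\frac{\mathrm d}{\mathrm dt}|Y-\bar Y|\le-\alpha|Y-\bar Y|+|r|$ almost everywhere. Integrate and apply Minkowski's inequality. □

Let $\pi\propto e^{-V}$, $\mathcal E(\mu)=\mathcal F(\mu)-\mathcal F(\pi)\ge0$, and $\xi_\mu=\nabla\log\mu+\nabla V$. Norms of fields are taken in $L^2$ of the corresponding law. We use the following facts from Ambrosio et al. (2008, Chapters 4, 8 and 10). For (A.1), see also Anonymous (2027, Lemma K.1).

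Along a regular evolution, for $V\in\mathcal V_\eta$,

$$W_2(\mu_t,\rho_t)\le\int_0^te^{-(t-s)/2}\|e_s\|\,\mathrm ds,\tag{A.1}$$

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}W_2^2(\mu_t,\pi)\le-\mathcal E(\mu_t)+W_2(\mu_t,\pi)\|e_t\|,\qquad\tfrac{\mathrm d}{\mathrm dt}\mathcal E(\mu_t)\le-\tfrac12\|\xi_{\mu_t}\|^2+\tfrac12\|e_t\|^2.\tag{A.2}$$

Displacement convexity of entropy gives

$$\mathrm{Ent}(\mu)-\mathrm{Ent}(\nu)\le\mathcal I(\mu)^{1/2}W_2(\mu,\nu).\tag{A.3}$$

Exact JKO iterates, with $\xi_k=\xi_{\mu_k}$, satisfy

$$T_k-\mathrm{Id}=-h\,\xi_{k+1}\circ T_k,\qquad\langle\xi_{k+1}\circ T_k-\xi_k,\,T_k-\mathrm{Id}\rangle\ge0,\tag{A.4}$$

$$2h\,\mathcal E(\mu_{k+1})\le W_2^2(\mu_k,\pi)-W_2^2(\mu_{k+1},\pi),\qquad W_2(\mu_k,\rho_{kh})\le h\|\xi_0\|.\tag{A.5}$$

Finally, data processing for relative entropy gives, for any laws $\mathsf P,\mathsf Q$ and event $E$,

$$\mathsf P(E)\log\frac1{\mathsf Q(E)}\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2.\tag{A.6}$$

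## B THE ERASURE CONSTRUCTION

In this appendix $C$ depends only on $\eta$, and $P$ is large in terms of $\eta$.

### B.1 The potential

Choose an integer $q$ with $\kappa=1/q\le\eta/4$, and put $\lambda=1+\kappa$. Fix three $C^4$ piecewise polynomials with rational data:

- $b$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$;
- $p$ is odd, equals the identity on $[-1,1]$, and is constant on $[2,\infty)$;
- $\chi$ is nonnegative, not identically zero, and supported in $[1/4,1/2]$.

The scales are

$$A=P^{21q},\qquad R=PA,\qquad\ell=P^3A,\qquad X=P^{12}A,\qquad K=P^{16}A.$$

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(z)=1+2\kappa\,b(|z|/R)$. Choose sets $N_j$ containing the inputs of $f_j$, with $|N_j|\le D$ and each input in at most $D$ of them. Set $V_f=V_0+\Psi$, where $\Psi=\sum_j\Psi_j$ and

$$V_0=\frac\lambda2\big(|c|^2+|x|^2\big)+\sum_j\varphi(z_j),$$

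$$\Psi_j=-AR\,\chi\Big(\frac{c_j}K\Big)\,p\Big(\frac{z_j}R\Big)\,\frac{f_j(\operatorname{sign}x)}P\prod_{i\in N_j}b\Big(\frac{|x_i|}\ell\Big).\tag{B.1}$$

The product vanishes near every discontinuity of $f_j(\operatorname{sign}x)$, so $V_f\in C^4$. The claims about evaluation and $\nabla V_f(0)$ follow from the formula. Differentiating gives

$$|\partial_{z_j}\Psi|\le CA,\qquad|\partial_{x_i}\Psi|\le CDAR/\ell\le CA,\qquad|\partial_{c_j}\Psi|\le CAP^{-15}.\tag{B.2}$$

Each row of $\nabla^2\Psi$ has absolute sum at most $C(A/R+DA/\ell+D^2AR/\ell^2)\le C/P$. Thus

$$(1-C/P)I\preceq\nabla^2V_f\preceq(1+2\kappa+C/P)I,\tag{B.3}$$

and $V_f\in\mathcal V_\eta$.

Put

$$t_0=(16q+5)\log P,\qquad t_1=t_0+5\log P,\qquad\sigma=Re^{(1+2\kappa)t_0},\qquad M=P^4\sigma.$$

These choices give $\sigma e^{-\lambda t_1}=X$ and $Me^{-\lambda t_1}=K$.

### B.2 Clearing the output

Let $Y^0=(c^0,x^0,z^0)$ be the diffusion for $V_0$, with the same initial point and noise as $Y$. Each $c_j^0(t)$ is Gaussian with mean $Me^{-\lambda t}$ and variance at most $\sigma^2e^{-2\lambda t}+1$.

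For $t\le t_1$, its mean is at least $K$ and its standard deviation is at most $2P^{-4}$ times the mean. For $t\ge t_1+2$, its mean is at most $e^{-2}K$ and its standard deviation is at most $2X$. Hence

$$\Pr\big(c_j^0(t)\in[K/4,K/2]\big)\le e^{-P}\qquad\text{for }t\notin[t_1,t_1+2].\tag{B.4}$$

Each partial derivative of $\Psi$ involves at most $D$ clocks. By (B.2), (B.4) and Lemma A.1,

$$\|Y_{t_1}-Y^0_{t_1}\|_*\le P^Ce^{-P/2}.$$

Let $\psi(t)=(\mathbb E\,z_j^0(t)^2)^{1/2}$. We have $z\varphi'(z)\ge(1+2\kappa)z^2-4\kappa R|z|$. Itô's formula gives $\psi'\le-(1+2\kappa)\psi+4\kappa R+1$ whenever $\psi\ge1$, so $\psi(t_0)\le CR$. Since also $z\varphi'(z)\ge z^2$, we have $(\psi^2)'\le2-2\psi^2$. Therefore

$$\psi(t_1)\le CRP^{-5}+1\le CAP^{-4}.\tag{B.5}$$

### B.3 Writing

From now on measure time by $s=t-t_1$. The seed $\omega=\operatorname{sign}x^0(t_1)$ is uniform. Put $u=f(\omega)/P\in[-1,1]^m$.

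Let $G_s$ be the stationary unit Ornstein–Uhlenbeck process driven by the $z$-block noise, with $G_0$ independent of everything else. Define

$$\theta(s)=\int_0^se^{-(s-r)}\chi(e^{-\lambda r})\,\mathrm dr,\qquad\bar z_s=G_s+A\theta(s)u,\qquad\bar Y=(c^0,x^0,\bar z).$$

For $s\ge2$ we have $\theta(s)=\theta_*e^{-s}$, where $\theta_*>0$ depends only on $\eta$. By Section B.2, $\|Y-\bar Y\|_*\le CAP^{-4}$ at $s=0$. The residual of $\bar Y$ in Lemma A.1 is

$$r_s=\nabla\Psi(\bar Y)+\big(0,\ 0,\ \varphi'(\bar z_s)-\bar z_s+A\chi(e^{-\lambda s})u\big).$$

The term $\varphi'(\bar z_j)-\bar z_j$ vanishes unless $|\bar z_j|>R$. Since $|\bar z_j|\le|G_{s,j}|+CA$, that event has probability at most $e^{-P}$, and the term has $L^2$ norm at most $P^Ce^{-P/4}$. Together with (B.4), this gives $\|r_s\|_*\le P^Ce^{-P/4}$ for $s\ge2$.

For $0\le s\le2$, we bound each coordinate in $L^2$.

- *Clock coordinates.* They are at most $CAP^{-15}$ by (B.2).
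- *Seed coordinates.* The derivative $\partial_{x_i}\Psi$ vanishes unless $|x_i^0|\le2\ell$. This has probability at most $C\ell/X=CP^{-9}$, so the norm is at most $CAP^{-4}$.
- *Output coordinates.* Outside an event of probability $CD\ell/X\le CP^{-8}$, we have $|\bar z_j|\le R$, and every $x_i^0$ with $i\in N_j$ has sign $\omega_i$ and magnitude at least $2\ell$. The residual then equals $Au_j[\chi(e^{-\lambda s})-\chi(c_j^0/K)]$, whose norm is at most $CAX/K=CAP^{-4}$. The exceptional event contributes at most $CAP^{-4}$ by (B.2).

Define $s_*$ by $A\theta_*e^{-s_*}=P$, and put $t_*=t_1+s_*$. Then $2\le s_*\le C\log P$. Apply Lemma A.1 with $\alpha=1-C/P$. For $s\in[s_*,s_*+1]$,

$$\|Y-\bar Y\|_*\le CAP^{-4}e^{-s}+P^Ce^{-P/4}\le CP^{-3},\qquad\bar z_s=G_s+e^{t_*-t}f(\omega).\tag{B.6}$$

### B.4 Erasing

The block $(c^0,x^0)$ equals $e^{-\lambda s}(c^0,x^0)(t_1)$ plus a function of later noise. Replace its value at time $t_1$ by an independent $N(0,\lambda^{-1}I)$ vector, leaving $\bar z$ unchanged. The new block is stationary and independent of $\bar z$, so the whole vector has law $\nu_t$.

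For $s\ge s_*$, the replacement costs at most

$$CKe^{-\lambda s_*}\le CP^{16+\lambda}A^{-\kappa}\le CP^{-3}$$

in $\|\cdot\|_*$. Adding (B.6) proves Theorem 1. □

## C REALIZATION BY SPARSE SOFTPLUS SUMS

**Restriction to a cube.** Each coordinate of $Y_t$ has a restoring drift of rate at least one, plus a force bounded by $CA$. Its fourth moment is therefore at most $P^{C}$, uniformly in time. Choose $H=P^{C'}>2K$ so large that

$$(D+2)^2\big(\mathbb E(|Y_{t,i}|-H)_+^2\big)^{1/2}\le P^{-2}\qquad\text{for all }t,i.\tag{C.1}$$

**Ridge expansion.** Sum (B.1) over sign patterns on $N_j$. This writes $\Psi_j/(AR)$ as a sum of at most $2^D$ products, with coefficients bounded by one, of at most $D+2$ factors. Each factor $F$ is one of $\chi(\cdot/K)$, $p(\cdot/R)$ or $b(\pm\,\cdot/\ell)$.

Extend $F$ from $[-H,H]$ by reflection to a function of period $4H$. The extension is $C^4$, because $F$ is constant near $\pm H$. Over one period, $\int|F'|\le C$ and $\int|F^{(4)}|\le CR^{-3}$. At nonzero frequencies $\tau\in\frac{\pi}{2H}\mathbb Z$, integration by parts gives

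$$|\widehat F(\tau)|\le\frac{C}{H|\tau|}\min\{1,(R|\tau|)^{-3}\}.$$

Consequently $\sum_\tau|\widehat F(\tau)|(1+R|\tau|)^2\le C\log H$.

Multiply these series and truncate. On $[-H,H]^d$, each $\Psi_j$ is approximated arbitrarily well in $C^1$ by a finite sum $\sum_la_l\cos(w_l\cdot y+\theta_l)$ in its own variables, with

$$\sum_l|a_l||w_l|^2\le\frac AR\,2^D(C\log H)^{D+2}\le\frac\kappa D.$$

The last inequality holds for $P$ large in terms of $\eta$ and $D$.

**Convexification.** Put $Q_j=\sum_l|a_l|w_lw_l^T$ and $Q=\sum_jQ_j$. If $\Pi_j$ projects onto the variables of $\Psi_j$, then $Q_j\preceq(\kappa/D)\Pi_j$ and $\sum_j\Pi_j\preceq DI$. Hence $\kappa I-Q$ is a sum of positive semidefinite rank-one matrices, each supported on at most $D+2$ coordinates.

The approximating potential is now $(1-\kappa)|y|^2/2$ plus convex ridge functions of three kinds:

- the coordinate terms of $V_0-|y|^2/2$;
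- the functions $a_l\cos(w_l\cdot y+\theta_l)+|a_l|(w_l\cdot y)^2/2$;
- the rank-one terms of $y^T(\kappa I-Q)y/2$.

Write them as $\phi(w\cdot y)$. They satisfy

$$\sum\|\phi''\|_\infty\,ww^T\preceq2\kappa I+2Q+(\kappa I-Q)\preceq4\kappa I.$$

**Softplus approximation.** Replace each $\phi$ by an affine function plus

$$\sum_i\frac{\Delta\,\phi''(s_i)}{\Lambda}\log\big(1+e^{\Lambda(s-s_i)}\big),$$

where the $s_i$ form a grid of mesh $\Delta$ on a long interval. The second derivative of this sum is a Riemann sum for a convolution with the logistic density. It lies in $[0,(1+\Lambda\Delta)\|\phi''\|_\infty]$ on all of $\mathbb R$. Taking $\Lambda$ large and then $\Delta$ small approximates $\phi'$ uniformly on any prescribed bounded interval.

The resulting potential has the form (4), with Hessian between $(1-\kappa)I$ and $(1+4\kappa)I$. There is enough slack to make the coefficients rational. Only finitely many types of local terms occur, so all choices are independent of $d$.

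Make the approximations so accurate that $|\partial_i(\widetilde V_f-V_f)|\le P^{-2}$ on the cube. This derivative is 1-Lipschitz and depends on at most $(D+2)^2$ coordinates. By (C.1), $\|\nabla(\widetilde V_f-V_f)(Y_t)\|_*\le2P^{-2}$. Lemma A.1 with $\alpha=1/2$ shows that the two flows differ by at most $4\sqrt d/P^2$ in $W_2$. This proves Proposition 2. □

## D FROM A VELOCITY TO A DISTINGUISHER

Constants in this appendix are absolute unless stated otherwise. We have $m=2000n$ and $d=4001n\le3m$. For $t\in[t_*,t_*+1]$, the output block of $\nu_t$ is $z=aw+G$, where $w=g(\omega)$ and $a=e^{t_*-t}/2\in[1/6,1/2]$.

### D.1 A robust score test

**Lemma D.1.** *For each $J\ge1$ there are $c_0,c_1,C_1>0$ such that the following holds for large $n$. Suppose*

$$W_2(\mu,\nu_t)\le3\delta\sqrt d,\qquad\delta\le c_1,\qquad\mathcal I(\mu)\le Jd.$$

*Suppose also that $|\hat s-\nabla\log\mu|\le3c_0\sqrt d$ with $\mu$-probability at least $1-3c_0$. Then one evaluation of $\hat s$ gives a test satisfying (6).*

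*Proof.* Constants here may depend on $J$. Write $\nu=\nu_t$.

*Step 1: relative entropy.* We have $|\nabla\log\nu(y)|\le2|y|+\sqrt d$, and both laws have second moment $O(d)$. Integrating along an optimal coupling gives $|\int\log\nu\,\mathrm d(\mu-\nu)|\le C\sqrt d\,W_2(\mu,\nu)$. Adding (A.3) yields

$$\mathrm{KL}(\mu\|\nu)\le C\delta d.\tag{D.1}$$

Given $y$, let $w,w'$ be independent samples from the posterior of $g(\omega)$ in the model defining $\nu$. Let $\mathsf P$ and $\mathsf Q$ be the laws of $(y,w,w')$ when $y\sim\mu$ and $y\sim\nu$, respectively. Then $\mathrm{KL}(\mathsf P\|\mathsf Q)=\mathrm{KL}(\mu\|\nu)$.

*Step 2: the posterior is concentrated.* Let $p_\omega$ be the density of $N(ag(\omega),I_m)$, and let $d_H$ denote Hamming distance. Under $\mathsf Q$, a given pair of seeds has probability

$$2^{-n}\int\frac{p_\omega p_{\omega'}}{\sum_{\omega''}p_{\omega''}}\le2^{-n}\int\sqrt{p_\omega p_{\omega'}}=2^{-n}e^{-a^2d_H(g(\omega),g(\omega'))/2}.$$

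Summing gives $\mathsf Q(d_H(w,w')\ge m/16)\le2^ne^{-m/1152}\le e^{-n}$. By (A.6) and (D.1), the same event has $\mathsf P$-probability at most $1/16$ when $c_1$ is small. Thus

$$\mathbb E_\mu\operatorname{tr}\operatorname{Cov}(w\mid y)=2\,\mathbb E_{\mathsf P}\,d_H(w,w')\le m/4.\tag{D.2}$$

*Step 3: correlation with the score.* Let $s_z$ be the $z$-block of $\nabla\log\mu$, and apply $\tanh$ coordinatewise. The posterior likelihood is proportional to $e^{aw\cdot z}$. Hence $\operatorname{div}_z\mathbb E[w\mid y]=a\operatorname{tr}\operatorname{Cov}(w\mid y)$.

The field $\mathbb E[w\mid y]-\tanh(az)$ and its derivatives are bounded. Integration by parts gives

$$\mathbb E_{\mathsf P}\big[(w-\tanh(az))\cdot s_z\big]=a\,\mathbb E_\mu\Big[\sum_j\operatorname{sech}^2(az_j)-\operatorname{tr}\operatorname{Cov}(w\mid y)\Big].$$

Since $\mathbb E_\nu|z|^2\le1.25m$, we have $\mathbb E_\mu|z|^2\le1.3m$ for small $c_1$. By $\operatorname{sech}^2r\ge1-r^2$ and (D.2), the right side is at least $0.425\,am\ge m/15$.

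*Step 4: the test.* Let $\psi(y)$ be the projection of the $z$-block of $\hat s(y)$ onto the ball of radius $B\sqrt d$. Define

$$Z=(w-\tanh(az))\cdot\psi(y).$$

Projecting the true score changes it by at most $J\sqrt d/B$ in $L^1(\mu)$. Replacing the projected true score by $\psi$ costs at most $(3+6B)c_0\sqrt d$ more. Also $|w-\tanh(az)|\le2\sqrt m$.

Choose $B$ large and then $c_0$ small, so that $\mathbb E_{\mathsf P}Z\ge m/25$. Since $|Z|\le4Bm$,

$$\mathsf P(Z\ge m/50)\ge\frac1{200B}.\tag{D.3}$$

On input $w\in\{\pm1\}^m$, the test draws $z=aw+G$ and an independent $(c,x)\sim N(0,\lambda^{-1}I)$. It accepts if $Z\ge m/50$.

If $w=g(\omega)$, the acceptance probability is $\mathsf Q(Z\ge m/50)$. By (A.6), (D.1) and (D.3), this is at least $\exp[-200B(C\delta d+\log2)]$.

If $w$ is uniform, its coordinates are conditionally independent given $y$, with means $\tanh(az_j)$. Hoeffding's inequality bounds the acceptance probability by $\exp[-(m/50)^2/(2B^2d)]$.

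These are the bounds (6). When $\hat s$ is a circuit, it reads finitely many digits. Those digits can be sampled, and the comparison made, with error probability $e^{-d}$ at polynomial cost. The constants absorb this error. □

### D.2 Proof of Theorem 3

Let $\mu_t$ satisfy (5). By (A.1) and Cauchy–Schwarz, $W_2(\mu_t,\rho_t)\le\delta\sqrt d$. Thus $W_2(\mu_t,\nu_t)\le3\delta\sqrt d$ on $[t_*,t_*+1]$.

The identity $\mathbb E_\pi[y\cdot\nabla V]=d$ and the bound $|\nabla V(0)|\le\sqrt d$ give $\mathbb E_\pi|y|^2\le Cd$. Therefore, on the same interval,

$$W_2(\mu_t,\pi)\le C\sqrt d,\qquad\|\nabla V\|_{L^2(\mu_t)}\le C\sqrt d.$$

Integrate the first inequality in (A.2) over $[t_*,t_*+1/2]$. Some $t'$ in this interval has $\mathcal E(\mu_{t'})\le Cd$. The second inequality and (5) then give

$$\int_{t'}^{t_*+1}\big(\|\xi_{\mu_t}\|^2+\delta^{-2}\|e_t\|^2\big)\,\mathrm dt\le Cd.$$

At some time $t$ we consequently have $\mathcal I(\mu_t)\le Cd$ and $\|e_t\|\le C\delta\sqrt d$.

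Suppose $\hat v$ computes $v_t$. Put $\hat s=-\hat v-\nabla V$, with $\nabla V$ evaluated to finite precision. By (2) and Markov's inequality, $\hat s$ meets the hypothesis of Lemma D.1 once $c_1$ is small. This proves the first assertion.

For JKO, note that $\|\xi_0\|\le C(\sigma+M)\sqrt d$. Take $C_\eta'$ so large that $h\le\delta^2$ and $h\|\xi_0\|\le\delta\sqrt d$. By (A.5), $W_2(\mu_k,\nu_{kh})\le3\delta\sqrt d$ whenever $kh\in[t_*,t_*+1]$. Equation (A.4) implies

$$\Big\|\frac{T_k-\mathrm{Id}}h+\xi_k\Big\|^2\le\|\xi_k\|^2-\|\xi_{k+1}\|^2.\tag{D.4}$$

Minimality of the step gives $\mathcal E(\mu_k)-\mathcal E(\mu_{k+1})\ge h\|\xi_{k+1}\|^2/2$. In particular, both $\mathcal E(\mu_k)$ and $\|\xi_k\|$ are nonincreasing.

Split the indices with $kh\in[t_*,t_*+1]$ into three consecutive blocks of at least $1/(4h)$ steps.

1. Summing (A.5) over the first block gives $\mathcal E(\mu_k)\le Cd$ from its end onward.
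2. Summing the energy decrease over the second gives $\|\xi_k\|^2\le Cd$ from its end onward.
3. Summing (D.4) over the third gives an index at which its left side is at most $Cdh\le C\delta^2d$.

At that index, Lemma D.1 applies as before. In both cases $J$ is absolute, which fixes the constant $c_0$ of Section 2. □

### D.3 Proof of Corollary 4

For (a), fix a small constant $\delta$ and let $D=\lceil2000k/\delta\rceil$. At most $\delta n$ inputs of $g_n$ affect more than $D$ outputs. Fix those inputs to $+1$, obtaining a function $g$ of locality $D$. Any test accepts $g_n(\omega)$ with probability at least $2^{-\delta n}$ times its probability of accepting $g(\omega)$.

Apply Proposition 2 and Theorem 3 to $g$ with a sufficiently large constant $P$. A velocity circuit of size $S$ gives a test for $g_n$ of size $\mathrm{poly}(S,d)$ and advantage at least

$$c_12^{-\delta n}e^{-C_1\delta d}-e^{-c_1d}.$$

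This exceeds $2^{-\alpha_0n}$ if $\delta$ is small enough and $n$ is large. The random bits of the test can be fixed without reducing its advantage. Assumption E gives $S\ge2^{\Omega(d)}$. The parameters $\sigma,M,t_*,h_0$ depend only on $\eta$ and $P$.

For (b), one-way functions give a polynomial-time generator with $2000n$ outputs that is secure against polynomial-size circuits (Håstad et al., 1999). Use Theorems 1 and 3 with $P=d$ and $\delta=1/d$. The advantage in (6) is then bounded below by a positive constant. □

## E THE QUERY LOWER BOUND

### E.1 Two families of potentials

Choose $B=2^j$, with $j$ divisible by $4$ and $d^{20k}\le B\le16d^{20k}$. Put

$$m=\lfloor d/(j+2)\rfloor,\qquad n=d-2m,\qquad a=B^{3/8},\qquad P=B.$$

For large $d$ we have $n\ge jm\ge d/2$.

Partition $\mathbb R$ into $B$ intervals of equal standard Gaussian mass, with conditional means $\zeta_1,\dots,\zeta_B$. The bounded intervals lie in $[-r,r]$, where $r=\sqrt{2\log B}$. Their squared lengths therefore sum to at most $4r^2$. The two unbounded intervals have conditional variance at most one. Hence the mean squared quantization error is at most $10\log B/B$. Also $|\zeta_i|\le r+1$.

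Identify the first $jm$ seed bits with an element of $[B]^m$. For $F:[B]^m\to[B]^m$, define

$$f(\omega)=a\,(\zeta_{F(\omega)_1},\dots,\zeta_{F(\omega)_m})\in[-P,P]^m.$$

Use the potential (B.1) with every $N_j$ equal to the full input set. A unit ball meets the support of $\Psi$ in at most one $x$-orthant. One query to $F$ therefore answers a query to $V_f$.

Take $t=t_*$ and

$$\mu=N(0,\lambda^{-1}I_{m+n})\otimes N(0,(a^2+1)I_m).$$

If $F$ is a permutation, the coordinates of $f(\omega)$ are independent quantized Gaussians. By Theorem 1,

$$W_2(\rho_t,\mu)\le\sqrt d/B+B^{-1/8}\sqrt{10m\log B}\le d^{-k}.$$

Now suppose the range of $F$ has at most $R_0=B^{m/4}$ elements. For any coupling of $f(\omega)$ with $Z\sim N(0,(a^2+1)I_m)$, the Gaussian maximum-entropy bound gives

$$\log R_0\ge I(Z;f(\omega))\ge\frac m2\log\frac{m(a^2+1)}{\mathbb E|Z-f(\omega)|^2},$$

where $I$ is mutual information. Thus $(\mathbb E|Z-f(\omega)|^2)^{1/2}\ge\sqrt m\,B^{1/8}$. The triangle inequality and Theorem 1 yield

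$$W_2(\rho_t,\mu)\ge\sqrt m\,(B^{1/8}-1)-\sqrt d/B\ge d^k.$$

### E.2 Removing the certificate

Take a scheme with parameters $L,Q$. Repeat its verifier $O(L+1)$ times on the same certificate and take a majority, reducing the error to $2^{-L-3}$. Then choose the certificate uniformly at random.

The resulting algorithm makes at most $q=C(L+1)Q$ queries to $F$. It accepts each permutation with probability at least $\frac78\,2^{-L}$. It accepts each function of range at most $R_0$ with probability at most $\frac18\,2^{-L}$.

Compare two distributions on $F$. The first is a uniform permutation. For the second, choose a uniform subset of $[B]^m$ of size $R_0$, and then a uniform function into that subset.

Fix the algorithm's random choices. Consider a transcript with $q'\le q$ distinct queries and distinct answers. The ratio of its probability under the second distribution to its probability under the first is

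$$\prod_{i<q'}\Big(1-\frac i{R_0}\Big)\ge1-\frac{q^2}{2R_0}.$$

Suppose $q^2\le R_0$. Summing over accepting transcripts shows that the second distribution is accepted with probability at least $\frac7{16}2^{-L}$. This is a contradiction.

Hence $q>\sqrt{R_0}=2^{jm/8}\ge2^{d/16}$, which proves Theorem 5 for large $d$. □

## F COMPLETENESS FOR STATISTICAL ZERO KNOWLEDGE

STATISTICAL CLOSENESS asks whether the output laws of two sampling circuits have total variation distance at most $1/3$ or at least $2/3$. It is SZK-complete (Sahai & Vadhan, 2003; Okamoto, 2000). We use two further results of Sahai and Vadhan.

- In time polynomial in the input and $j$, the thresholds can be changed to $2^{-j}$ and $1-2^{-j}$.
- If two laws have distance $\epsilon$, their $r$-fold products have distance between $1-2e^{-r\epsilon^2/2}$ and $r\epsilon$.

### F.1 Hardness

Given an instance of length $j$, obtain circuits $C_0,C_1:\{\pm1\}^n\to\{\pm1\}^m$ with thresholds $2^{-j}$ and $1-2^{-j}$. Pad so that $j\le d=n+2m\le\mathrm{poly}(j)$. We may assume $j$ is large.

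Apply Theorem 1 with $P=d^{11}$ and $f=PC_0$. Choose a rational $t\in[t_*,t_*+P^{-2}]$. Round $\sigma$ and $M$ to rationals; by Lemma A.1, polynomial precision suffices. Set

$$\mu=\mathrm{Law}(0,0,PC_1(\omega)),\qquad H=P\lceil\sqrt d\rceil.$$

All parameters are polynomially bounded, and (3) gives

$$W_2\big(\rho_t,\mathrm{Law}(0,0,PC_0(\omega))\big)\le3\sqrt d.$$

In the close case, a maximal coupling gives $W_2(\rho_t,\mu)\le3\sqrt d+2P\sqrt m\,2^{-j/2}\le Hd^{-10}$.

In the far case, distinct outputs are at least $2P$ apart. Thus $W_2(\rho_t,\mu)\ge2P\sqrt{1-2^{-j}}-3\sqrt d\ge H/d$.

### F.2 Membership

Euler–Maruyama with step $h$ has residual $\mathrm{poly}(N)\sqrt h$ in Lemma A.1. With polynomially many steps and bits, it gives a circuit whose output $Y$ is within $Hd^{-10}$ of $\rho_t$ in $W_2$. Its fourth moment is $\mathrm{poly}(N)$.

Let $Y'$ be the projection of $Y$ onto the ball of radius $H$, and put $\tau^2=\mathbb E|Y-Y'|^2$. The verifier estimates $\tau^2$ within $(H/10d)^2$ by sampling. It rejects if the estimate exceeds $(H/5d)^2$.

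Accurate instances have $\tau\le2Hd^{-10}$ and pass with overwhelming probability. Instances with $\tau>H/(4d)$ are rejected with overwhelming probability. It remains to distinguish

$$W_2(\mathrm{Law}\,Y',\mu)\le2Hd^{-10}\qquad\text{from}\qquad W_2(\mathrm{Law}\,Y',\mu)\ge H/(2d).$$

Add $N(0,s^2I)$ noise to both laws, with $s=H/(8d^{3/2})$, and round to a fine grid. Circuits sample the resulting laws with exponentially small error.

In the first case, couple the unsmoothed samples optimally. The total variation distance after smoothing is at most $2Hd^{-10}/(2s)=8d^{-17/2}$.

In the second case, the new laws are at least $H/(5d)$ apart in $W_2$, and each has $L^4$ norm at most $2H$. A maximal coupling and Cauchy–Schwarz give $(H/5d)^2\le16H^2\sqrt{\mathrm{TV}}$. Thus $\mathrm{TV}\ge(20d)^{-4}$.

Take $10(20d)^8$ independent copies. For $d\ge d_0$, the two cases now have distance at most $1/3$ and at least $2/3$. The verifier runs the zero-knowledge protocol for STATISTICAL CLOSENESS. Its preliminary test involves no communication, so FLOW ACCURACY belongs to SZK.

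Items 1 and 2 of Theorem 6 follow from completeness. Item 3 follows from $\mathrm{SZK}\subseteq\mathrm{AM}$ (Aiello & Håstad, 1991). □
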